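# Implications and Complexity of Eventual Notions in Public Announcements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamada classified the eventual and strong eventual forms of success, self-refutation, true lies, and impossible lies under finite and transfinite iteration of a believed announcement, for basic epistemic formulas in K45. We strengthen this classification in three ways, always for at least two agents. First, for basic formulas we determine all implications among the variants of each notion when the initial model is KD45 or S5. Second, for basic formulas we determine the exact complexity of every variant in K45, KD45, and S5. Each is complete for one of EXPTIME, $\Sigma^0_1$, $\Pi^0_1$, $\Pi^0_2$, $\Pi^1_1$, and $\Pi^1_2$. In particular, the uniform bound on the number of announcements cannot be computed from the formula. Third, we settle the implications left open in K45 for formulas with common belief. For such formulas the finite eventual notions are $\Pi^1_1$-complete and do not imply uniform bounds, both in K45 and in KD45. In K45, eventual self-refutation no longer implies its strong form.

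## 1 Introduction

An announcement can change the truth value of the sentence announced. The Moore sentence $p\land\neg\Box p$ is false once it has been announced, while $p\lor\Box p$ is true after its announcement even if it was false before. Fixing a value $i$ before the announcement and a value $j$ after it gives four notions: *success* ($ij=11$), *self-refutation* ($10$), *true lies* ($01$), and *impossible lies* ($00$) [1, 6].

Holliday and Icard [6] allowed the announcement to be repeated, and characterized eventual self-refutation in single-agent S5. Ågotnes, van Ditmarsch, and Wang [1] and Yamada [14] studied the sequences of truth values produced by repetition. Yamada [13] then defined eventual and strong eventual forms of all four notions, for finite and for transfinite iteration. His Theorems 13 and 14 relate them in K45 to limit conditions, uniform bounds, and fixed-point conditions. He left open the cases of KD45 and S5, and the status, in the presence of common belief, of the implications whose proofs use compactness. His later papers [15, 16] treat stabilization, convergence, and extinction of models.

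Iterated updates are known to be computationally strong. Miller and Moss [9] used tilings to prove $\Sigma^1_1$-completeness of satisfiability for languages with iterated relativization. Dawar, Grädel, and Kreutzer [3] showed that satisfiability for modal logic with inflationary fixed points is not arithmetical. Klein and Rendsvig [8] simulated Turing machines by action models. These results do not determine the complexity of the eventual notions. There, the announced formula is also the only formula observed, and it must behave correctly at every state of every model.

We prove three main results, all for at least two agents.

Theorem 1 extends the classification for basic formulas to KD45 and S5. Except for self-refutation, the only implications that survive are those that hold in each pointed model separately. For self-refutation, K45, KD45, and S5 give three different diagrams.

Theorem 2 gives the exact complexity of every condition for basic formulas in all three classes. For example, [13] shows that in K45 strong eventual success, eventual success, transfinite eventual success, and the finite fixed-point condition form a strictly increasing chain. We show that these classes are complete for $\Pi^1_1$, $\Sigma^0_1$, $\Pi^1_2$, and $\Pi^0_1$, respectively.

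Theorem 3 concerns formulas with common belief in K45 and KD45. It refutes every implication left undecided in [13, Remark 1].

The proofs rest on one construction, which turns an inflationary modal induction with an invariant into a single announced formula. Two of its ingredients come from earlier work. Measuring time by the rank of a well-founded graph appears in [3, 9] and in the peeling models of [13]. Letting an error spread through the structure is the device in Kari's proof that nilpotency of cellular automata is undecidable [7].

Section 2 fixes the logic and lists the results we quote. Section 3 recalls the eventual notions. Section 4 contains the lemmas, Section 5 the main results, and Section 6 the conclusion.

## 2 Basic definitions and properties

Throughout, $G$ is a fixed finite set of agents containing two distinct agents $a,b$. There are countably infinitely many proposition letters.

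**Definition 1.** The language $\mathcal L$ is built from proposition letters by $\neg$, $\land$, and $\Box_c$ for $c\in G$. The language $\mathcal L_C$ adds common belief $C_G$. The language $\mathcal L_{BPALC}$ further adds believed announcements $[\uparrow\varphi]\psi$.

In a model $M=(W,\{R_c\}_{c\in G},V)$, the operator $\Box_c$ quantifies over $R_c$, and $C_G$ over the transitive closure of $\bigcup_cR_c$. The formula $[\uparrow\varphi]\psi$ holds at $w$ iff $\psi$ holds at $w$ after all arrows into states falsifying $\varphi$ are deleted [1, 4].

A model is **K45** if $y\in R_c(x)$ implies $R_c(y)=R_c(x)$. A K45 model is **KD45** if every $R_c(x)$ is nonempty, and **S5** if always $x\in R_c(x)$. The letter $\mathcal K$ ranges over these three classes.

**Definition 2.** Fix $\varphi$ and $M$. By recursion on ordinals, put
$$A_\alpha=\{x\in W: M^\beta,x\models\varphi\text{ for all }\beta<\alpha\},$$
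and let $M^\alpha$ be $M$ with the successor sets $R_c(x)\cap A_\alpha$. The states in $A_\alpha$ are *alive* at stage $\alpha$, and the others are *dead*. For a state $w$, let $\sigma_\alpha\in\{0,1\}$ be the value of $\varphi$ at $M^\alpha,w$. We write $\psi^1=\psi$ and $\psi^0=\neg\psi$.

The sets $A_\alpha$ decrease, so they are eventually constant and $\sigma_\alpha$ has a *final value*. If $M^\alpha,w\models C_G\varphi$, then no arrow of the submodel of $M^\alpha$ generated by $w$ is ever deleted, so $\sigma_\alpha$ is the final value [13, Proposition 3 and Lemma 4(1)].

We use compactness and the finite model property of $\mathcal L$ over each $\mathcal K$, together with the following results. Hardness refers to many-one reductions, in polynomial time in the case of EXPTIME.

* **(F1)** Satisfiability for propositional dynamic logic with converse is in EXPTIME [12].
* **(F2)** It is EXPTIME-hard to decide whether a formula of basic modal logic is true at all states of some Kripke model [11].
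* **(F3)** A *tiling system* is a finite set $T$ with binary relations $\mathit{Hor}$ and $\mathit{Ver}$. A *tiling* is a map $f:\omega^2\to T$ with $(f(k,n),f(k+1,n))\in\mathit{Hor}$ and $(f(k,n),f(k,n+1))\in\mathit{Ver}$ for all $k,n$. Given $t_0\in T$, a tiling is *recurring* if $f(0,n)=t_0$ for infinitely many $n$. Existence of a tiling is $\Pi^0_1$-complete [2]. Existence of a recurring tiling is $\Sigma^1_1$-complete [5].
* **(F4)** The set of indices of infinite computably enumerable sets is $\Pi^0_2$-complete. For every $\Sigma^1_2$ set $B\subseteq\omega$ there are nonempty trees $T_e^I\subseteq\omega^{<\omega}$, uniformly computable from $e$ and $I\subseteq\omega$, such that $e\in B$ iff $T_e^I$ has no infinite branch for some $I$ [10].

**Lemma 1.** *Satisfiability over $\mathcal K$ is decidable for $\mathcal L_{BPALC}$, and is in EXPTIME for $\mathcal L_C$.*

*Proof.* For each agent $c$ take an atomic program $e_c$ and a new letter $q_c$, and put $\pi_c=(e_c\cup e_c^-)^*;q_c?$. Every interpretation of $\pi_c$ is a K45 relation. Every K45 relation arises in this way: let $e_c$ relate states with equal successor sets, and let $q_c$ hold at the reflexive states.

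Translate $\Box_c$ as $[\pi_c]$ and $C_G$ as $[(\bigcup_c\pi_c)^+]$. To translate $[\uparrow\theta]\psi$, translate $\psi$ with each current program $\pi_c$ replaced by $\pi_c;\theta'?$, where $\theta'$ is the translation of $\theta$. For S5, omit the tests $q_c?$. For KD45, add the conjunct $[(\bigcup_c\pi_c)^*]\bigwedge_c\langle\pi_c\rangle\top$, which says that the generated submodel is serial. The translation has linear size on $\mathcal L_C$. Apply (F1). ∎

## 3 Eventual and strong eventual notions

**Definition 3** ([13]). Fix $\varphi$ and $j\in\{0,1\}$. Consider the following six properties of a pointed model $M,w$.

| Property | Meaning |
|---|---|
| $SE$ | $\sigma_n=j$ for all sufficiently large $n<\omega$ |
| $IO$ | $\sigma_n=j$ for infinitely many $n<\omega$ |
| $E$ | $\sigma_n=j$ for some $n$ with $1\le n<\omega$ |
| $E^{Ord}$ | $\sigma_\alpha=j$ for some ordinal $\alpha\ge1$ |
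| $SE^{Ord}$ | the final value is $j$ |
| $S^{<\omega}$ | $\sigma_k=j$ for every $k<\omega$ with $M^k,w\models C_G\varphi$ |

For such a property $P$ and $i\in\{0,1\}$, let $P_{ij}(\mathcal K)$ be the set of formulas $\varphi$ for which every pointed model in $\mathcal K$ with $\sigma_0=i$ has $P$. We omit $\mathcal K$ when it is clear. As in [1, 14], only the initial model has to belong to $\mathcal K$.

The class $IO_{ij}$ is the limsup or liminf condition of [13], with the hypothesis $\sigma_0=i$ retained. The transfinite fixed-point condition $S^{Ord}$ of [13] agrees with $SE^{Ord}$ in each pointed model, so we do not list it separately.

**Definition 4** ([13]). A formula has a *uniform bound*, written $\varphi\in U_{ij}$, if $\varphi^i\to\bigvee_{n=1}^N[\uparrow\varphi]^n\varphi^j$ is valid in $\mathcal K$ for some $N\ge1$. It is *always informative* at the value $i$, written $\varphi\in AI_i$, if $C_G\varphi\to\varphi^{1-i}$ is valid in $\mathcal K$.

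The following implications hold in each pointed model:
$$SE\Rightarrow IO\Rightarrow E\Rightarrow E^{Ord},\qquad SE^{Ord}\Rightarrow E^{Ord},\qquad IO\Rightarrow S^{<\omega},\qquad SE^{Ord}\Rightarrow S^{<\omega}.\tag{D}$$

From [13, Theorems 13 and 14, Remark 1] we use the following, which holds in all three languages.

* **(F5)** In K45, $IO_{ij}=E_{ij}$ for all $i,j$, and $E^{Ord}_{ij}=SE^{Ord}_{ij}=S^{<\omega}_{ij}=AI_i$ for $i\ne j$.

## 4 Lemmas for the main results

Announced formulas belong to $\mathcal L$ unless another language is named.

### 4.1 Valid implications and upper bounds

Parts (1) and (2) of the next lemma adapt [13, Lemma 4]. The first claim of (3) is essentially [15, Theorem 28].

**Lemma 2.**

1. *In each $\mathcal K$, $E_{ij}=U_{ij}$.*
2. *In each $\mathcal K$, $SE_{10}=IO_{10}\subseteq SE^{Ord}_{10}$. A formula $\varphi$ is in $SE_{10}$ iff $\varphi\in E_{10}$ and $\varphi\land[\uparrow\bot]\varphi$ is unsatisfiable.*
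3. *In S5, $E^{Ord}_{10}=AI_1$, and this class consists of the $\varphi$ for which $C_G\varphi$ is unsatisfiable. Also $SE^{Ord}_{10}=S^{<\omega}_{10}$, and this class consists of the $\varphi$ for which both $C_G\varphi$ and $\varphi\land[\uparrow\bot]\varphi$ are unsatisfiable.*

*Proof.* (1) Clearly $U_{ij}\subseteq E_{ij}$. If $\varphi\notin U_{ij}$, then $\{\varphi^i\}\cup\{[\uparrow\varphi]^n\varphi^{1-j}:n\ge1\}$ is finitely satisfiable. Its members are equivalent to formulas of $\mathcal L$ [13, Lemma 1]. By compactness the set is satisfiable, so $\varphi\notin E_{ij}$.

(2) Let $\varphi\in E_{10}$ have bound $N$. Then $A_{N+1}=\varnothing$ in every model of $\mathcal K$. From stage $N+1$ on, the value of $\varphi$ is therefore the initial value of $[\uparrow\bot]\varphi$. So, for $\varphi\in E_{10}$, membership in each of $SE_{10}$, $IO_{10}$, and $SE^{Ord}_{10}$ is equivalent to unsatisfiability of $\varphi\land[\uparrow\bot]\varphi$. Now use $SE_{10}\subseteq IO_{10}\subseteq E_{10}$.

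(3) By reflexivity $C_G\varphi$ implies $\varphi$, so $\varphi\in AI_1$ iff $C_G\varphi$ is unsatisfiable. A pointed S5 model of $C_G\varphi$ has constant value $1$, and it lacks all six properties for $j=0$.

Suppose $C_G\varphi$ is unsatisfiable. In every S5 model the sets $A_\alpha$ are eventually empty, since otherwise their final value would carry an S5 model in which $\varphi$ holds everywhere. Hence $\varphi\in E^{Ord}_{10}$, and $\varphi\in SE^{Ord}_{10}$ iff $\varphi\land[\uparrow\bot]\varphi$ is unsatisfiable. If the last formula is satisfiable, it has a finite model. That model loses all its arrows at a finite stage, so $\varphi\notin S^{<\omega}_{10}$. ∎

**Lemma 3.** *For formulas of $\mathcal L_{BPALC}$ and each $\mathcal K$, the class $U_{ij}$ is $\Sigma^0_1$ and $S^{<\omega}_{ij}$ is $\Pi^0_1$. The classes $SE_{ij},IO_{ij},E_{ij}$ are $\Pi^1_1$, and $E^{Ord}_{ij},SE^{Ord}_{ij}$ are $\Pi^1_2$.*

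*Proof.* The first two claims follow from Lemma 1, since $\varphi\in S^{<\omega}_{ij}$ iff $\varphi^i\to[\uparrow\varphi]^k(C_G\varphi\to\varphi^j)$ is valid for all $k$.

Let $M,w$ be a counterexample to $E^{Ord}_{ij}$ or $SE^{Ord}_{ij}$, and choose $\mu$ with $A_\mu=A_{\mu+1}$. Form the two-sorted structure consisting of $M,w$, the ordered set $\mu+2$, and the relation $x\in A_\alpha$. One sentence of $L_{\omega_1\omega}$ expresses the frame conditions, the recursion of Definition 2, the equality of the last two sets $A_\alpha$, and the fact that $w$ is a counterexample. Infinite conjunctions are needed only for $C_G$.

By the downward Löwenheim–Skolem theorem this sentence holds in a countable substructure, whose order is still a well-order. Conversely, every well-ordered model of the sentence gives a counterexample. For structures coded by reals, truth of the sentence is $\Delta^1_1$ uniformly in $\varphi$, and being well-ordered is $\Pi^1_1$. So existence of a counterexample is $\Sigma^1_2$.

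For $SE$, $IO$, and $E$, use the fixed order $\omega$ and omit the stabilization requirement. Existence of a counterexample is then $\Sigma^1_1$. ∎

### 4.2 Specifications

We describe our examples in an auxiliary language, which is translated into announcements in Section 4.3.

**Definition 5.** A *specification* has finite sets of *flags* and *labels*. Its formulas are built from flags by Boolean connectives and modalities $\langle\ell\rangle$, $[\ell]$ for labels $\ell$. It provides the following formulas: a *rule* $\rho_X$ for each flag $X$, an *invariant* $\gamma$, and a *goal* $\chi$. There is always a flag $\mathsf{st}$ ("started") with rule $\top$. The formulas $\neg\mathsf{st}\to[\ell]\neg\mathsf{st}$ are tacitly conjuncts of every invariant.

A *graph* has a set of nodes with a distinguished node, a set of $\ell$-edges for each label $\ell$, and a set of initial flags at each node. A flag $X$ holds at a node at stage $\alpha$ iff it is initial there or $\rho_X$ holds there at some stage $\beta<\alpha$.

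For $\lambda$ an ordinal or $\infty$, a graph is a *$\lambda$-run* if $\gamma$ holds at all nodes at all stages below $\lambda$. A graph is *fresh* if $\mathsf{st}$ is initial at no node.

**Definition 6.** Put $\lambda_P=\omega$ for $P\in\{SE,IO,E\}$, and $\lambda_P=\infty$ for the other three properties. A graph *refutes* $P$ if it is a $\lambda_P$-run and $\chi$ is false at its distinguished node at the following stages.

| $P$ | Stages at which $\chi$ is false |
|---|---|
| $SE$ | infinitely many finite stages |
| $IO$ | all sufficiently large finite stages |
| $E$ | all positive finite stages |
| $E^{Ord}$ | all positive stages |
| $SE^{Ord}$, $S^{<\omega}$ | all sufficiently large stages |

For $S^{<\omega}$ we also require a finite stage after which no flag changes at any node.

Let $\bigcirc\psi$ result from $\psi$ by simultaneously replacing each flag $X$ with $X\lor\rho_X$. Then $\bigcirc\psi$ holds at stage $\alpha$ iff $\psi$ holds at stage $\alpha+1$.

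A flag changes at most once at each node. To obtain values that can change repeatedly, we use *signals*. A specification with signals has a label $\mathsf{pre}$, a flag $\mathsf{clk}$ with rule $[\mathsf{pre}]\mathsf{clk}$, and one label $s$ for each signal. These symbols do not occur in the rules of the other flags. We say that $s$ is *on* where
$$\hat s:=\langle s\rangle(\neg\mathsf{clk}\land[\mathsf{pre}]\mathsf{clk})$$
holds.

**Lemma 4.**

1. *In every graph, all signals are off at all sufficiently large stages. If no flag changes after stage $k$, they are off from stage $k$ on.*
2. *Let $H$ be a graph for the other flags and labels, and let $Z_{v,s}$ be a set of ordinals for each node $v$ and signal $s$. Let $\mu>0$ exceed all their members. There is a graph with nodes $(v,\beta)$, $\beta<\mu$, in which $s$ is on at $(v,\beta)$ exactly at the stages in $Z_{v,s}$. At each stage, $(v,\beta)$ and $v$ agree on all formulas built from the other flags, the other labels, and the $\hat s$, where $\hat s$ is interpreted in $H$ by the sets $Z_{v,s}$. The flag $\mathsf{clk}$ does not change after stage $\mu$.*

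*Proof.* (1) If a signal is on at stage $\alpha$, then $\mathsf{clk}$ changes at some node between stages $\alpha$ and $\alpha+1$. The nodes form a set, so the flags eventually stop changing.

(2) Give $(v,\beta)$ the initial flags of $v$, and let $\mathsf{clk}$ be initial nowhere. From $(v,\beta)$ draw:

* an $\ell$-edge to $(v',0)$ for each $\ell$-edge from $v$ to $v'$;
* a $\mathsf{pre}$-edge to $(v,\beta')$ for each $\beta'<\beta$;
* an $s$-edge to $(v,\beta')$ for each $\beta'\in Z_{v,s}$.

By induction, $\mathsf{clk}$ holds at $(v,\beta)$ at stage $\alpha$ iff $\beta<\alpha$. So $\neg\mathsf{clk}\land[\mathsf{pre}]\mathsf{clk}$ holds there exactly at stage $\beta$, which gives the claim about signals. Agreement follows by induction on stages and formulas. ∎

By (2), we may describe a graph by prescribing when its signals are on. If $v$ is the distinguished node of $H$, the new distinguished node is $(v,0)$.

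### 4.3 From specifications to announcements

Fix a specification and $i,j\in\{0,1\}$. **If $ij=10$, we assume $\chi=\bot$.** From now on $c$ ranges over $\{a,b\}$, and $\bar c$ is the other of these two agents.

Add a new flag $\mathsf{err}$. A *kind* is a flag, a label, or the symbol $o$. Choose satisfiable, mutually exclusive, and jointly exhaustive propositional formulas $p_{c,\kappa}$, one for each $c$ and kind $\kappa$. A state satisfying $p_{c,\kappa}$ has *owner* $c$. It is an *$X$-marker* if $\kappa$ is a flag $X$, an *$\ell$-link* if $\kappa$ is a label $\ell$, and an *observer* if $\kappa=o$.

A flag will be represented by the absence of its markers. Define translations $\psi\mapsto\psi_c$, commuting with the Boolean connectives, by
$$X_c:=\Box_c\neg p_{c,X},\qquad(\langle\ell\rangle\psi)_c:=\Diamond_c(p_{c,\ell}\land\psi_{\bar c}).$$

A formula of $\mathcal L_C$ is *$c$-modal* if it is a Boolean combination of formulas $\Box_c\theta$. Every $\psi_c$ is $c$-modal. The construction depends on a *test* $\delta=(\delta_a,\delta_b)$, where $\delta_c$ is a $c$-modal formula to be chosen later. Put
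$$\tau_{c,X}:=(\rho_X)_c\quad(X\neq\mathsf{err}),\qquad \tau_{c,\mathsf{err}}:=\Big(\neg\gamma\lor\bigvee_\ell\langle\ell\rangle\mathsf{err}\Big)_c\lor\delta_c .$$

Let $\epsilon$ be $\top$ if $i=j$ and $\bot$ otherwise, and put
$$\mathit{out}:=\big(\mathsf{err}\lor(\mathsf{st}\land\chi)\lor(\neg\mathsf{st}\land\epsilon)\big)^j .$$
Thus $\mathit{out}$ has value $j$ if $\mathsf{err}$ holds. If both $\mathsf{err}$ and $\mathsf{st}$ fail, it has value $i$. In the remaining case it has value $j$ iff $\chi$ holds.

The announced formula is
$$\varphi:=\bigvee_{c,\kappa}(p_{c,\kappa}\land\varphi_{c,\kappa}),$$
with the following $c$-modal clauses $\varphi_{c,\kappa}$.

| $\kappa$ | $j=1$ | $j=0$ |
|---|---|---|
| label $\ell$ | $\top$ | $\neg\mathsf{err}_c$ |
| flag $X$ | $X_c\lor\neg\tau_{c,X}$ | $\neg\mathsf{err}_c\land\neg X_c\land\neg\tau_{c,X}$ |
| $o$ | $\mathit{out}_c$ | $\mathit{out}_c$ |

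It belongs to $\mathcal L$ whenever the test does.

**Definition 7.** A *cell* of a K45 model $M$ is a pair $u=(c,C)$ with $C=R_c(x)$ for some state $x$. At each stage, a $c$-modal formula has the same value at all $x$ with $R_c(x)=C$, and these include all members of $C$. We call this its value *in $u$*. We say that $\psi$ holds in $u$ when $\psi_c$ does, and likewise for $\delta$.

The *cell of* a state $x$ with owner $c$ is $(c,R_c(x))$. The markers and links *of* $u=(c,C)$ are those in $C$ with owner $c$. Each $\ell$-link $y$ of $u$ defines an $\ell$-edge from $u$ to the cell $(\bar c,R_{\bar c}(y))$. A cell is *clean below $\lambda$* if $\mathsf{err}$ fails in it at all stages below $\lambda$.

So the value of $\varphi$ at a state is the value of its clause in its cell. A flag $X$ holds in $u$ iff no $X$-marker of $u$ is alive. In particular, a flag that holds continues to hold.

**Lemma 5.** *Let $u=(c,C)$ be a cell of a K45 model.*

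1. *A flag $X$ holds in $u$ at stage $\alpha$ iff it holds at stage $0$, or at some stage $\beta<\alpha$ either $\tau_{c,X}$ holds in $u$, or $j=0$ and $\mathsf{err}$ holds in $u$.*
2. *If $u$ is clean below $\alpha$, its links are alive at stage $\alpha$.*
3. *If $ij\ne10$, every marker and every link of the model with initial value $i$ has all six properties of Definition 3.*

*Proof.* (1) All $X$-markers of $u$ have cell $u$, so they die together. Thus $X$ holds at stage $\alpha$ iff it holds at stage $0$ or $\varphi_{c,X}$ is false in $u$ at an earlier stage. As long as $X$ fails, $\varphi_{c,X}$ is false exactly under the stated condition.

(2) This is immediate from the clause for links.

(3) Let $j=1$. Links are always true. If an $X$-marker is false at stage $\alpha$, then by (1) $X$ holds in its cell from stage $\alpha+1$ on. So a marker is false at no more than one stage.

Let $ij=00$. If a link is initially false, then $\mathsf{err}$ holds in its cell forever. If an $X$-marker is initially false, then $X$ holds in its cell from stage $1$ on. In both cases the state stays false. ∎

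**Lemma 6.** *Let $\lambda\in\{\omega,\infty\}$, and let a cell $u$ of a K45 model be clean below $\lambda$. Let $H_u$ be the graph of cells reachable from $u$, with distinguished node $u$, whose initial flags are the flags of the specification that hold at stage $0$. Then $H_u$ is a $\lambda$-run. Below $\lambda$, all its cells are clean, $\delta$ fails in them, and each formula of the specification has the same value in a cell as at the corresponding node.*

*Proof.* If a cell is clean below $\lambda$, then by Lemma 5 its links are alive and $\tau_{c,\mathsf{err}}$ fails in it at all stages below $\lambda$. So at these stages $\gamma$ holds in it, $\delta$ fails in it, and $\mathsf{err}$ fails in its successors. By induction on distance, this applies to every cell of $H_u$.

Agreement follows by induction on stages, with an inner induction on formulas. Lemma 5(1) gives the case of flags, and Lemma 5(2) the case of modalities. In particular, $\gamma$ holds throughout $H_u$ below $\lambda$. ∎

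**Definition 8.** Let $H$ be a graph with distinguished node $v_0$. For each node $v$ and each $c$, let $D_{v,c}$ consist of the following new states with owner $c$:

* an $\mathsf{err}$-marker;
* an $X$-marker for each other flag $X$ that is not initial at $v$;
* an $\ell$-link for each $\ell$-edge leaving $v$.

The set $D_{v_0,a}$ also contains an observer $w$ with owner $a$. We define two models on these states.

*The S5 model $M_S(H)$.* For each $v$, one $R_c$-class consists of $D_{v,c}$ together with the links with owner $\bar c$ whose edge ends at $v$. These sets are disjoint. All remaining classes, for all agents, are singletons.

*The KD45 model $M_D(H)$.* Add an $\mathsf{st}$-marker $z$ with owner $a$. Put $R_c(x)=D_{v,c}$ for $x\in D_{v,c}$. If $x$ is a link with owner $c$ whose edge ends at $v'$, put $R_{\bar c}(x)=D_{v',\bar c}$. All remaining successor sets, including those of $z$, are $\{z\}$.

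In either model the states of $D_{v,c}$ have a common cell $u_{v,c}$. Its markers and links are exactly those in $D_{v,c}$. Its $\ell$-edges lead to the cells $u_{v',\bar c}$ for the $\ell$-successors $v'$ of $v$. In $M_D(H)$ the state $z$ is false at stage $0$, because $\tau_{a,\mathsf{st}}=\top$.

**Lemma 7.** *Let $\alpha$ be an ordinal and $H$ an $\alpha$-run. In $M_S(H)$ or $M_D(H)$, suppose $\delta$ fails in all cells $u_{v,c}$ at all stages below $\alpha$. Then at each stage $\beta\le\alpha$, the flag $\mathsf{err}$ fails in $u_{v,c}$, and $u_{v,c}$ and $v$ agree on all formulas of the specification.*

*Proof.* Use induction on $\beta$. By the induction hypothesis and the assumptions, $\tau_{c,\mathsf{err}}$ fails in all these cells before stage $\beta$. Each has an $\mathsf{err}$-marker. So by Lemma 5, at stage $\beta$ the flag $\mathsf{err}$ fails, the links are alive, and the other flags agree with $H$. Agreement on formulas follows. ∎

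Lemmas 5(1), 5(2), 6, and 7 do not depend on the clauses chosen for observers. We will use this in Lemma 13.

Call $(\mathcal K,i,j)$ *anchored* in the following three cases:

* $\mathcal K$ is K45 and $i=j$;
* $\mathcal K$ is KD45;
* $\mathcal K$ is S5 and $ij\ne10$.

In these cases we can force the run extracted from a counterexample to be fresh.

**Lemma 8.** *Let $P$ be any of the six properties.*

1. *Take $\delta_a=\delta_b=\bot$, and let $\mathcal K$ be any of the three classes. If no graph refutes $P$, then $\varphi\in P_{ij}(\mathcal K)$. If a fresh graph refutes $P$, then $\varphi\notin P_{ij}(\mathcal K)$.*
2. *Let $(\mathcal K,i,j)$ be anchored. For K45, assume $\chi=\bot$. For S5, assume that $\chi$ is false at stage $1$ at the distinguished node of every fresh $\omega$-run. Then one can compute a test in $\mathcal L$, independent of $P$, such that $\varphi\in P_{ij}(\mathcal K)$ iff no fresh graph refutes $P$.*

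*Proof.* We first argue for an arbitrary test.

**From counterexamples to graphs.** Let a pointed K45 model $M,x$ have initial value $i$ and lack $P$. Let $u$ be the cell of $x$. By Lemma 5(3), either $x$ is an observer or $ij=10$. In both cases $x$ has value $j$ whenever $\mathsf{err}$ holds in $u$. Since flags persist and $P$ fails, $u$ is clean below $\lambda_P$. By Lemma 6, $H_u$ is a $\lambda_P$-run.

If $x$ is an observer, then for $0<\alpha<\lambda_P$ we have $\sigma_\alpha=j$ iff $\chi$ holds at $u$ at stage $\alpha$. If $ij=10$, then $\chi=\bot$. In both cases $\chi$ is false at the stages required by Definition 6.

If $P=S^{<\omega}$, then $M^k,x\models C_G\varphi$ for some finite $k$. The links of the cells of $H_u$ never die. So every marker of these cells that is alive at stage $k$ is reachable from $x$ in $M^k$, and it never dies. Hence no flag of $H_u$ changes after stage $k$. In all cases, $H_u$ refutes $P$.

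**From graphs to counterexamples.** Let a fresh graph $H$ refute $P$. Suppose that in $M_S(H)$ or $M_D(H)$ the test fails in all cells $u_{v,c}$ below $\lambda_P$. By Lemma 7, the observer $w$ has initial value $i$. For $0<\alpha<\lambda_P$, it has value $j$ at stage $\alpha$ iff $\chi$ holds at $v_0$ at that stage. So $w$ lacks $P$ whenever $P\neq S^{<\omega}$.

For $P=S^{<\omega}$, suppose no flag changes after stage $k\ge1$. Links never die, a marker in $D_{v,c}$ dies only when its flag changes, $z$ is dead at stage $1$, and the value at $w$ is $1-j$ from stage $k$ on. Hence $A_{k+1}=A_{k+2}$. So $C_G\varphi$ holds at $w$ at stage $k+1$, and $w$ lacks $S^{<\omega}$.

**Proof of (1).** Apply the two arguments above. In the second use $M_S(H)$, which belongs to all three classes.

**Proof of (2).** We check two things for each class. First, $\mathsf{st}$ fails initially in the cell $u$ of any counterexample. The tacit conjuncts of $\gamma$ then make $H_u$ fresh. Second, for a fresh $\lambda_P$-run $H$, the test fails in the cells $u_{v,c}$ below $\lambda_P$. We prove the second point by induction on the stage, so the conclusion of Lemma 7 is available at that stage.

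*K45.* Take $\delta_c=\bot$. A counterexample $x$ is an observer. If $\mathsf{st}$ held initially in its clean cell, then, as $\chi=\bot$, its initial value would be $1-j\ne i$. The second point is trivial.

*KD45.* Take
$$\delta_c:=\mathsf{st}_c\land\Box_c\Diamond_{\bar c}\top .$$
At stage $0$ of a serial model this is equivalent to $\mathsf{st}_c$. It fails in $u$ by Lemma 6, which proves the first point.

For the second, use $M_D(H)$. At stage $0$ the test fails by freshness. At a positive stage, the $\mathsf{err}$-marker of $u_{v,c}$ is alive and its only original $\bar c$-successor $z$ is dead. So $\Box_c\Diamond_{\bar c}\top$ fails.

*S5.* Take
$$\delta_c:=\mathsf{st}_c\land\Diamond_cp_{c,o}\land(\mathit{out}^{\,i})_c .$$
A counterexample $x$ is an observer with initial value $i$, and by reflexivity it is a member of its own cell. So the last two conjuncts hold in $u$ at stage $0$. By Lemma 6 the first must fail.

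For the second point, use $M_S(H)$. Its only observer is $w$, so only $u_{v_0,a}$ needs checking. At stage $0$ the test fails by freshness. If $i=0$, then $w$ is dead from stage $1$ on. If $i=1$, then $j=1$, and $\mathit{out}$ is false at stage $1$ by the assumption on $\chi$. So the test fails at stage $1$, and $w$ is dead from stage $2$ on. ∎

### 4.4 Separating examples

**Lemma 9.** *Let $\mathcal K$ be KD45 or S5.*

1. *Let $ij\ne10$. For each of the six properties $P$ there is a formula that lies outside $Q_{ij}$ for exactly those $Q$ that equal $P$ or imply $P$ by a chain of arrows in (D).*
2. *$E_{10}\not\subseteq S^{<\omega}_{10}$ and $SE^{Ord}_{10}\not\subseteq E_{10}$. In KD45, also $S^{<\omega}_{10}\not\subseteq E^{Ord}_{10}$.*

*Proof.* (1) Let $Z\subseteq\omega$ satisfy $n\in Z\iff n+2\in Z$ for all $n\ge3$, and write $Z(n)$ for its characteristic function. Use one signal $s$ and the invariant
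$$\Big(\neg\mathsf{st}\to\bigwedge_{n\le4}\bigcirc^n\hat s^{\,Z(n)}\Big)\land(\bigcirc^3\hat s\leftrightarrow\bigcirc^5\hat s).$$

In every fresh $\omega$-run, the finite stages at which $s$ is on are exactly those in $Z$. There is a fresh $\infty$-run, obtained by keeping $s$ off at all infinite stages. By Lemma 4(1), $s$ is finally off in every graph. By the same lemma, if $Z$ is infinite then no fresh graph refutes $S^{<\omega}$. If $Z$ is finite, Lemma 4(2) gives a fresh $\infty$-run whose flags stop changing at a finite stage. This yields the following table.

| $P$ | $Z$ | $\chi$ | Properties refuted by a fresh graph |
|---|---|---|---|
| $SE$ | odd numbers | $\neg\hat s$ | $SE$ |
| $IO$ | $\omega\setminus\{2\}$ | $\neg\hat s$ | $SE,\ IO$ |
| $E$ | $\omega$ | $\neg\hat s$ | $SE,\ IO,\ E$ |
| $E^{Ord}$ | $\omega$ | $\bot$ | all except $S^{<\omega}$ |
| $SE^{Ord}$ | $\omega\setminus\{1\}$ | $\hat s$ | $SE^{Ord}$ |
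| $S^{<\omega}$ | $\{2\}$ | $\hat s$ | $SE,\ IO,\ SE^{Ord},\ S^{<\omega}$ |

In each row $\chi$ is false at stage $1$. Apply Lemma 8(2).

(2) For the first claim we use a formula from [14, Lemma 5]:
$$(p\land\Diamond_ap\land\Diamond_a\neg p)\lor\Box_a\bot .$$
Suppose it is true at a state $x$ of a KD45 model. After one announcement, the $a$-successors of $x$ form a nonempty set of $p$-states, so the formula is false at $x$ and at all of them. From stage $2$ on, $\Box_a\bot$ holds at $x$. The values are therefore $1,0,1,1,\dots$, and the formula is in $E_{10}$. It is true at a state of a two-state S5 model, which stabilizes at a finite stage. So it is not in $S^{<\omega}_{10}$.

For the second claim, take the invariant $\hat s$ and the goal $\bot$. By Lemma 4 there is a fresh $\omega$-run but no $\infty$-run. Apply Lemma 8(1).

For the third claim, apply Lemma 8(2) to the row of $E^{Ord}$, whose goal is $\bot$. ∎

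### 4.5 Lower bounds

**Lemma 10.** *For each $\mathcal K$ and all $i,j$, all six classes are EXPTIME-hard, and $SE_{ij},IO_{ij},E_{ij}$ are $\Sigma^0_1$-hard. If $ij\ne10$, then $SE_{ij}$ is $\Pi^1_1$-hard.*

*Proof.* We use Lemma 8(1) throughout.

**EXPTIME-hardness.** Given a basic modal formula $\psi$, regard its letters as flags with rule $\bot$ and its modality as a label. Take the invariant $\psi$ and the goal $\bot$. If $\psi$ holds everywhere in some model, that model gives a fresh graph refuting all six properties. Otherwise there is no $\omega$-run. The formula $\varphi$ is computable in polynomial time, so (F2) and closure of EXPTIME under complement give the claim.

**Tilings.** Given a tiling system, take a signal for each tile and a label $\mathsf{next}$. Let $\gamma_T$ say that exactly one tile signal is on, that $\langle\mathsf{next}\rangle\top$ holds, and that for each tile $t$,
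$$\hat t\ \to\ \bigcirc\bigvee_{(t,t')\in\mathit{Ver}}\widehat{t'}\ \land\ [\mathsf{next}]\bigvee_{(t,t')\in\mathit{Hor}}\widehat{t'} .$$

In an $\omega$-run, every node starts an infinite $\mathsf{next}$-path. Letting $f(k,n)$ be the tile that is on at the $k$-th node of the path at stage $n$ gives a tiling. Conversely, a tiling $f$ gives a fresh $\omega$-run by Lemma 4(2). Take the path $0,1,2,\dots$ with distinguished node $0$, and let $f(k,n)$ be on at node $k$ at stage $n$.

With the goal $\bot$, we get $\varphi\in SE_{ij}$ if there is no tiling, and $\varphi\notin E_{ij}$ otherwise. With $ij\ne10$ and the goal $\neg\hat t_0$, we get $\varphi\in SE_{ij}$ iff there is no recurring tiling. Apply (F3). ∎

**Lemma 11.** *If $(\mathcal K,i,j)$ is anchored, then $S^{<\omega}_{ij}$ is $\Pi^0_1$-hard, and $E^{Ord}_{ij}$ and $SE^{Ord}_{ij}$ are $\Pi^1_2$-hard. In KD45 and S5, $IO_{ij}$ is $\Pi^0_2$-hard for $ij\ne10$.*

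*Proof.* A *machine* is a deterministic Turing machine with one tape indexed by $\omega$. It never halts or leaves the tape, but it may *reject* by entering a distinguished state. Its input is a triple of sets $I_1,I_2,I_3\subseteq\omega$, written on three tracks. The letter $(0,0,0)$ is the blank.

A configuration is an infinite word $d$ over a finite alphabet $\Gamma$ of tape letters and state–letter pairs. There are functions $F_0$ and $F$ such that the next configuration $d'$ is given by
$$d'(0)=F_0(d(0),d(1)),\qquad d'(n+1)=F(d(n),d(n+1),d(n+2)).$$
The function $F$ sends three blanks to a blank.

Take a signal for each nonblank $g\in\Gamma$. For the blank $g$, let $\hat g$ say that none of these signals is on. Take labels $\mathsf{next}$ and $\mathsf{home}$, and a flag $\mathsf{in}$ with rule $\bot$. The invariant has the following conjuncts.

* At most one letter signal is on, and none with the rejecting state is on.
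* $\langle\mathsf{next}\rangle\top\land\langle\mathsf{home}\rangle\top\land[\mathsf{home}]\mathsf{in}$.
* $\neg\mathsf{st}\land\hat g_0\land\bigcirc\hat g_1\to[\mathsf{next}]\hat g$, whenever $g=F_0(g_0,g_1)$.
* $\hat g_0\land\bigcirc\hat g_1\land\bigcirc^2\hat g_2\to[\mathsf{next}]\bigcirc\hat g$, whenever $g=F(g_0,g_1,g_2)$.
* If $\mathsf{in}\land\neg\mathsf{st}$ holds, the current letter is an input letter paired with the initial state. If $\mathsf{in}\land\mathsf{st}$ holds, it is an input letter.

In a fresh $\omega$-run, each node spells a word whose $n$-th letter is read at stage $n$. An $\mathsf{in}$-node spells the initial configuration on some input. The nodes $k$ steps from it along $\mathsf{next}$ spell the $k$-th configuration. Hence this input is never rejected. Let $\iota_m$ say that the current letter has $1$ on track $m$.

Conversely, an input that is never rejected gives a *chain*. This is a $\mathsf{next}$-path whose $k$-th node spells the $k$-th configuration at finite stages and is blank at infinite stages. Only its first node has the flag $\mathsf{in}$. Take any nonempty disjoint union of chains, with $\mathsf{home}$-edges from all nodes to the first node of one chain. By Lemma 4(2) this gives a fresh $\infty$-run.

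We now apply Lemma 8(2) to three versions of this specification.

**Proof of $\Pi^0_2$-hardness.** Given $e$, let $I$ be the set of numbers $n+2$ such that a new element enters the $e$-th computably enumerable set at step $n$. This set is uniformly computable. Take a machine that rejects exactly the inputs other than $(I,\varnothing,\varnothing)$, and take the goal $[\mathsf{home}]\iota_1$.

Fresh $\omega$-runs exist. In each of them the goal holds at a finite stage $n$ iff $n\in I$, so it fails at stage $1$. Thus $\varphi\in IO_{ij}$ iff $I$ is infinite. Apply (F4).

**Proof of $\Pi^0_1$-hardness.** Take the goal $\bot$, and add the conjunct $\mathsf{in}\to\neg(\iota_1\lor\iota_2\lor\iota_3)$, which forces blank input. Given $e$, take a machine that never rejects and simulates program $e$, visiting a new tape cell after each simulated step. If the simulated program halts, the machine stays in place forever.

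Suppose a fresh graph refutes $S^{<\omega}$. By Lemma 4(1), all configurations are blank beyond a fixed position. So the head stays in a bounded region, and program $e$ halts.

Conversely, if program $e$ halts, all signals of the chain are off beyond a fixed finite stage. Lemma 4(2) with finite $\mu$ then gives a fresh graph refuting $S^{<\omega}$. Thus $\varphi\in S^{<\omega}_{ij}$ iff program $e$ does not halt.

**Proof of $\Pi^1_2$-hardness.** Let $B$ and $T_e^I$ be as in (F4). Identify finite sequences with numbers, the empty sequence with $0$. Given $e$, take a machine that rejects $(I_1,I_2,I_3)$ iff some $n\in I_2$ has a child in $T_e^{I_1}$ that is not in $I_3$.

Add a label $\mathsf{child}$, a flag $\mathsf{wf}$ with rule $[\mathsf{child}]\mathsf{wf}$, and a signal $s$. Take the goal $\bot$, and add the conjuncts
$$[\mathsf{child}]\mathsf{in},\qquad \iota_1\to[\mathsf{child}]\iota_1,\qquad\neg\iota_1\to[\mathsf{child}]\neg\iota_1,\qquad \mathsf{in}\land\iota_3\to\langle\mathsf{child}\rangle\iota_2,$$
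$$\mathsf{wf}\to\mathsf{st},\qquad[\mathsf{home}]\big((\mathsf{st}\lor\iota_2)\land(\mathsf{wf}\lor\hat s)\big).$$
We claim that a fresh $\infty$-run exists iff $e\in B$.

Given such a run, let $v$ be the target of a $\mathsf{home}$-edge, and let $I$ be its first input set. Its second input set contains $0$. The signal $s$ is eventually off, so $\mathsf{wf}$ eventually holds at $v$. Since $\mathsf{wf}$ is initial nowhere, the first stage at which it holds strictly decreases along $\mathsf{child}$-paths from $v$. So there is no infinite $\mathsf{child}$-path from $v$.

Every node on a $\mathsf{child}$-path from $v$ is an $\mathsf{in}$-node with first input set $I$. Suppose its second input set contains $n$, and let $m$ be a child of $n$ in $T_e^I$. Its input is not rejected, so its third input set contains $m$. By the fourth conjunct at stage $m$, it has a $\mathsf{child}$-successor whose second input set contains $m$. An infinite branch of $T_e^I$ would therefore give an infinite $\mathsf{child}$-path from $v$. Hence $T_e^I$ has no infinite branch, and $e\in B$.

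Conversely, suppose $T_e^I$ has no infinite branch. For each $n\in T_e^I$, take the chain of the input $(I,\{n\},\{m:m\text{ is a child of }n\})$, and call its first node $v_n$. Draw $\mathsf{child}$-edges between the nodes $v_n$ as in the tree, and $\mathsf{home}$-edges from all nodes to $v_0$. Let $\mathsf{wf}$ be initial nowhere. By well-foundedness, $\mathsf{wf}$ holds at $v_0$ at some stage $\alpha$. Let $s$ be on at $v_0$ exactly below $\alpha$. All conjuncts hold at all stages, so Lemma 4(2) gives a fresh $\infty$-run. This proves the claim.

As the goal is $\bot$, a graph refutes $E^{Ord}$ or $SE^{Ord}$ iff it is an $\infty$-run. So $\varphi$ belongs to $E^{Ord}_{ij}$, and likewise to $SE^{Ord}_{ij}$, iff $e\notin B$. ∎

### 4.6 Common belief

Common belief can demand that a signal be on at some finite distance. If the signal is forced to approach, this static demand guarantees an event at a later finite stage.

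**Lemma 12.** *From a tiling system, a tile $t_0$, and $i,j$, one can compute $\varphi\in\mathcal L_C$ with the following properties. If there is no recurring tiling, then $\varphi\in SE_{ij}(\mathrm{K45})$. If there is one, then $\varphi\notin E_{ij}(\mathrm{KD45})$.*

*Proof.* Extend the tiling specification of Lemma 10 by a signal $s$ and a label $\mathsf{home}$. Take the goal $\bot$. Add to $\gamma_T$ the conjuncts $\langle\mathsf{home}\rangle\top$ and $[\mathsf{home}](\hat s\to\hat t_0)$. For every label $\ell$, including $\mathsf{pre}$ and the signal labels, also add
$$\langle\ell\rangle\hat s\to\hat s\lor\bigcirc\hat s.\tag{1}$$
Put
$$\mathit{hot}:=\bigvee_{c,\ell}\big(p_{c,\ell}\land(\hat s)_{\bar c}\big),\qquad\mathit{cold}:=\neg\mathit{hot}\land C_G\neg\mathit{hot}.$$
Let $\delta_c$ be the negation of
$$\Diamond_c\neg\mathit{cold}\ \land\ \Box_c\Big(\bigwedge_{d\in G\setminus\{a,b\}}\Box_d\mathit{cold}\ \land\ \Big(\bigvee_\ell p_{c,\ell}\lor(\neg\mathit{hot}\land\Box_{\bar c}\mathit{cold})\Big)\Big).\tag{2}$$

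**A clean cell gives a recurring tiling.** Suppose a cell $u$ of a K45 model is clean below $\omega$. By Lemma 6, $H_u$ is an $\omega$-run, and (2) holds in all its cells at all finite stages. Let $v$ be a $\mathsf{home}$-successor of $u$, and fix $n<\omega$.

Consider the paths $y_0,\dots,y_m$ in $M^n$ such that $y_m$ satisfies $\mathit{hot}$ and $y_0$ is an alive member of a cell $(c,C)$ reachable from $v$ in zero or more steps. The first conjunct of (2) gives such a path. Choose one with $m$ minimal. If $m>0$, there are three cases for its first step.

* It is a $c$-step. Then $y_1\in C$, contradicting minimality.
* It is a $\bar c$-step and $y_0$ is a link of $(c,C)$. Then $y_1$ is an alive member of a successor cell, again contradicting minimality.
* Otherwise (2) makes $y_1$ satisfy $\mathit{cold}$, which is impossible.

So $m=0$. By (2), the state $y_0$ is a link of $(c,C)$. It satisfies $\mathit{hot}$, so $s$ is on at stage $n$ in the cell to which it leads.

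Following the edges back to $v$ and applying (1) at each of them, we find that $s$ is on at $v$ at some finite stage $n'\ge n$. Then $t_0$ is on at $v$ at stage $n'$. Since $n$ was arbitrary, a $\mathsf{next}$-path from $v$ gives a recurring tiling.

Thus, if there is no recurring tiling, $\mathsf{err}$ holds at some finite stage in every cell of every K45 model. From then on an observer with that cell has value $j$, and for $j=0$ so does every state with that cell. With Lemma 5(3) this gives $\varphi\in SE_{ij}(\mathrm{K45})$.

**Constructing clean cells.** Let $f$ be a tiling, $Z\subseteq\omega$, and $\lambda\le\omega$. Assume that $f(0,n)=t_0$ for all $n\in Z$ below $\lambda$, and that for each $n<\lambda$ the set $Z$ has an element at least $n$.

Extend the graph of $f$ from Lemma 10 by $\mathsf{home}$-edges from all nodes to $0$. Let $s$ be on at node $k$ at stage $n$ iff $Z\cap[n,n+k]\ne\varnothing$. Call the fresh graph given by Lemma 4(2) $H_Z$.

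Condition (1) holds for $\mathsf{next}$, since $[n,n+k+1]=[n,n+k]\cup[n+1,n+k+1]$. It holds for $\mathsf{home}$, since $s$ is on at node $0$ exactly at the stages in $Z$, and at these stages it is on everywhere. It holds for $\mathsf{pre}$ and the signal labels, since their edges do not change the first coordinate. So $H_Z$ is a $\lambda$-run. Moreover, at each stage $n<\lambda$, every node has a nonempty $\mathsf{next}$-path to a node where $s$ is on.

We show by induction on $n<\lambda$ that (2) holds at stage $n$ in the cells $u_{v,c}$ of $M_D(H_Z)$. Lemma 7 applies at stage $n$. The links along the $\mathsf{next}$-path just mentioned witness the first conjunct. The second holds because only links can satisfy $\mathit{hot}$, and the successor sets it restricts are subsets of $\{z\}$, where $\mathit{cold}$ holds.

By Lemma 7, $\mathsf{err}$ fails in the cells $u_{v,c}$ up to and including stage $\lambda$. The observer $w$ has initial value $i$, and value $1-j$ at the positive stages up to $\lambda$.

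If $f$ is recurring, take $Z=\{n:f(0,n)=t_0\}$ and $\lambda=\omega$. This gives $\varphi\notin E_{ij}(\mathrm{KD45})$. ∎

**Lemma 13.** *For all $i,j$, some formula of $\mathcal L_C$ belongs to $SE_{ij}(\mathrm{K45})$ but not to $U_{ij}(\mathrm{KD45})$. Some formula of $\mathcal L_C$ belongs to $E_{10}(\mathrm{K45})$ but not to $SE_{10}(\mathrm{K45})$.*

*Proof.* Apply the construction of Lemma 12 to $T=\{t_0,t_1\}$ with $\mathit{Hor}=\mathit{Ver}=\{(t_1,t_1)\}$. There is no recurring tiling, so $\varphi\in SE_{ij}(\mathrm{K45})$. For $m\ge1$, use the constant tiling with $Z=\{m\}$ and $\lambda=m$, and put $M_m=M_D(H_{\{m\}})$. Its observer has initial value $i$ and value $1-j$ at stages $1,\dots,m$. Hence $\varphi\notin U_{ij}(\mathrm{KD45})$.

For the second claim take $ij=10$, so that $\mathit{out}$ is equivalent to $\neg\mathsf{err}$. Put
$$Y:=\Diamond_a(p_{b,o}\land\mathsf{err}_b),\qquad Y':=\Diamond_a(p_{b,o}\land\neg\mathsf{err}_b\land\tau_{b,\mathsf{err}}).$$
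Obtain $\varphi'$ from $\varphi$ by replacing the clause $\varphi_{a,o}$ with $Y\land\neg Y'$. This way of producing oscillation follows the formula $\theta^E_{00}$ of [13]. The arguments about $\mathsf{err}$ in Lemma 12 do not use the observer clauses, so they apply to announcements of $\varphi'$.

**Proof of $\varphi'\in E_{10}$.** In every cell, $\mathsf{err}$ holds at some finite stage. So every state other than an observer with owner $a$ is false at all sufficiently large finite stages.

An alive observer with owner $b$ survives the next announcement iff $\mathsf{err}_b$ fails there. In that case, by Lemma 5(1), $\mathsf{err}_b$ holds there at the next stage iff $\tau_{b,\mathsf{err}}$ holds now. Hence $Y'$ holds at stage $n$ iff $Y$ holds at stage $n+1$. An observer with owner $a$ that is true at stage $0$ is therefore false at stage $1$.

**Proof of $\varphi'\notin SE_{10}$.** Let $n_m$ be the first stage at which $\mathsf{err}$ holds in the cell $u_{v_0,b}$ of $M_m$. Then $m<n_m<\omega$. Choose an infinite set $J$ such that the numbers $n_m$, $m\in J$, differ pairwise by at least $2$.

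To the disjoint union of the $M_m$, $m\in J$, add observers $y_m$ with owner $b$ and an observer $y$ with owner $a$. Let $R_b(y_m)$ be the set $D_{v_0,b}$ of $M_m$. Give each new state the $a$-successor set $\{y_m:m\in J\}$, and let their remaining successor sets be empty. This is a K45 model, and each $M_m$ is a generated submodel of it.

The state $y_m$ is alive exactly up to and including stage $n_m$. It satisfies $\mathsf{err}_b$ from stage $n_m$ on. So $Y$ holds at $y$ exactly at the stages $n_m$, $m\in J$. No two of these are consecutive, so $\varphi'$ holds at $y$ at each of them. Starting the iteration at the first such stage gives a K45 counterexample to $SE_{10}$. ∎

## 5 Main results

**Theorem 1.** *Let $|G|\ge2$, let $\mathcal K$ be KD45 or S5, and consider formulas of $\mathcal L$. For each pair $i,j$ we have $E_{ij}=U_{ij}$. The inclusions among*
$$SE_{ij},\quad IO_{ij},\quad E_{ij},\quad E^{Ord}_{ij},\quad SE^{Ord}_{ij},\quad S^{<\omega}_{ij}$$
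*are exactly those obtained by reflexivity and transitivity from the following.*

1. *For success, true lies, and impossible lies, in both KD45 and S5:*
$$SE\Rightarrow IO\Rightarrow E\Rightarrow E^{Ord},\qquad SE^{Ord}\Rightarrow E^{Ord},\qquad IO\Rightarrow S^{<\omega},\qquad SE^{Ord}\Rightarrow S^{<\omega}.$$
2. *For self-refutation in KD45:*
$$SE\Leftrightarrow IO\Rightarrow E\Rightarrow E^{Ord},\qquad SE\Rightarrow SE^{Ord}\Rightarrow E^{Ord},\qquad SE^{Ord}\Rightarrow S^{<\omega}.$$
3. *For self-refutation in S5:*
$$SE\Leftrightarrow IO\Rightarrow E\Rightarrow E^{Ord},\qquad SE\Rightarrow SE^{Ord}\Leftrightarrow S^{<\omega}\Rightarrow E^{Ord}.$$

*For $i\ne j$, all six classes are contained in $AI_i$. The only case of equality is $E^{Ord}_{10}=AI_1$ in S5.*

*Proof.* The equality $E_{ij}=U_{ij}$ and the displayed implications follow from (D) and Lemma 2. In case (1), Lemma 9(1) excludes every other inclusion.

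For cases (2) and (3), use Lemma 9(2). Its first example lies in $E$ and $E^{Ord}$ and in none of the other four classes. Its second lies in $SE^{Ord}$, $E^{Ord}$, and $S^{<\omega}$ and in none of the other three. These exclude all unlisted inclusions in S5. In KD45 they leave only $S^{<\omega}\subseteq SE^{Ord}$ and $S^{<\omega}\subseteq E^{Ord}$, and the third example excludes both.

Let $i\ne j$. A pointed model of $C_G\varphi\land\varphi^i$ lacks all six properties, so all six classes are contained in $AI_i$. In cases (1) and (2), $E^{Ord}_{ij}$ and $S^{<\omega}_{ij}$ are incomparable, so both are proper subclasses of $AI_i$. Each of the six classes lies in one of these two. In case (3), use Lemma 2(3). ∎

In particular, the implication from eventuality to the finite fixed-point condition, valid in K45 [13], fails for all four notions in both KD45 and S5.

**Theorem 2.** *Let $|G|\ge2$ and consider formulas of $\mathcal L$. Each class is complete for the complexity class shown.*

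| $\mathcal K$ | $ij$ | $SE_{ij}$ | $IO_{ij}$ | $E_{ij}$ | $E^{Ord}_{ij}$ and $SE^{Ord}_{ij}$ | $S^{<\omega}_{ij}$ |
|---|---|---|---|---|---|---|
| K45 | $11,\ 00$ | $\Pi^1_1$ | $\Sigma^0_1$ | $\Sigma^0_1$ | $\Pi^1_2$ | $\Pi^0_1$ |
| K45 | $01$ | $\Pi^1_1$ | $\Sigma^0_1$ | $\Sigma^0_1$ | EXPTIME | EXPTIME |
| K45, S5 | $10$ | $\Sigma^0_1$ | $\Sigma^0_1$ | $\Sigma^0_1$ | EXPTIME | EXPTIME |
| KD45 | $10$ | $\Sigma^0_1$ | $\Sigma^0_1$ | $\Sigma^0_1$ | $\Pi^1_2$ | $\Pi^0_1$ |
| KD45, S5 | $11,\ 01,\ 00$ | $\Pi^1_1$ | $\Pi^0_2$ | $\Sigma^0_1$ | $\Pi^1_2$ | $\Pi^0_1$ |

*Proof.* The lower bounds are Lemmas 10 and 11. The anchored cases are exactly rows one, four, and five.

The upper bounds $\Pi^0_1$, $\Pi^1_1$, and $\Pi^1_2$ are in Lemma 3. The class $E_{ij}=U_{ij}$ is $\Sigma^0_1$ by the same lemma. The remaining $\Sigma^0_1$ entries follow from (F5), Lemma 2(2), and Lemma 1.

For the EXPTIME entries, use (F5), Lemma 2(3), and Lemma 1. Here $[\uparrow\bot]\varphi$ is equivalent to the propositional formula obtained from $\varphi$ by replacing each outermost box subformula with $\top$.

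Finally, the compactness argument of Lemma 2(1) shows that $\varphi\in IO_{ij}$ iff for every $k$ there is $N\ge k$ such that $\varphi^i\to\bigvee_{n=k}^N[\uparrow\varphi]^n\varphi^j$ is valid. By Lemma 1 this condition is $\Pi^0_2$. ∎

The theorem limits the possible characterizations. The uniform bound conditions and finite fixed-point conditions of [13] quantify over numbers and test validity, so they are arithmetical. No condition of that form characterizes a class marked $\Pi^1_1$ or $\Pi^1_2$. The uniform bound itself cannot be made effective.

**Corollary.** *Let $|G|\ge2$, and fix $\mathcal K,i,j$. There is no total computable function $N$ on $\mathcal L$ such that $\varphi^i\to\bigvee_{n=1}^{N(\varphi)}[\uparrow\varphi]^n\varphi^j$ is valid in $\mathcal K$ for every $\varphi\in E_{ij}$.*

*Proof.* Such a function and Lemma 1 would decide $E_{ij}$. ∎

**Remark.** A formula is in $E_{10}$ iff every state of every model in $\mathcal K$ dies at a finite stage. On alive states, deleting arrows and deleting states give the same truth values. Hence eventual self-refutation for truthful announcements, as defined by Holliday and Icard [6], is also $\Sigma^0_1$-complete in S5 with at least two agents.

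**Theorem 3.** *Let $|G|\ge2$, let $\mathcal K$ be K45 or KD45, and consider formulas of $\mathcal L_C$ or of $\mathcal L_{BPALC}$.*

1. *For all $i,j$, the classes $SE_{ij}$, $IO_{ij}$, and $E_{ij}$ are $\Pi^1_1$-complete.*
2. *For all $i,j$, $SE_{ij}\not\subseteq U_{ij}$. In particular, $U_{ij}\subsetneq E_{ij}$.*
3. *In K45, $SE_{10}\subsetneq E_{10}$.*

*Proof.* The upper bounds in (1) are in Lemma 3. Each class in (1) contains $SE_{ij}(\mathrm{K45})$ and is contained in $E_{ij}(\mathrm{KD45})$. By Lemma 12 and (F3), every such class is $\Pi^1_1$-hard. Parts (2) and (3) follow from Lemma 13. ∎

Each uniform condition in [13, Theorem 13] implies the corresponding $U_{ij}$. So with common belief, none of them follows from eventuality, or even from strong eventuality. Together with (3), this answers negatively all the implications left undecided in [13, Remark 1].

## 6 Conclusion

For basic formulas and at least two agents, we extended the classification of eventual notions to KD45 and S5. We also found the exact complexity of each notion in K45, KD45, and S5. The choice of initial models matters: transfinite eventual self-refutation is decidable in K45 and in S5, but $\Pi^1_2$-complete in the intermediate class KD45. With common belief, uniform bounds fail in K45 and KD45, and the finite eventual notions become $\Pi^1_1$-complete.

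Theorem 3 does not cover S5. Its test requires that a path leaving a marker by another agent's relation cannot reach a signal, and symmetry prevents this in our S5 models. The complexity of $E_{ij}$ for formulas with common knowledge in S5 is left open.
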